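# A Double Counting Proof that Schedules Consistent with a Sidney Decomposition Cost at Most Twice the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margot, Queyranne and Wang, and independently Chekuri and Motwani, proved that for the problem $1|\text{prec}|\sum_j w_jC_j$, with positive processing times and nonnegative weights, *every* permutation schedule consistent with a Sidney decomposition costs at most twice the optimum. We derive this theorem directly from the definition of the decomposition, by summing over one set of job pairs in two ways. The proof requires no decomposition theorem, no relaxation and no induction. Separately, we give short proofs of the two linear programming results on which the argument of Margot, Queyranne and Wang rests.

*Subject classifications:* Production/scheduling, approximations: factor 2 for Sidney decompositions. Programming, linear: completion time relaxation.

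## 1 Introduction

In the scheduling problem $1|\text{prec}|\sum_j w_jC_j$, one machine must process a set $N$ of $n$ jobs, one after another and without interruption. Job $j$ has processing time $p_j>0$ and weight $w_j\ge 0$. For each arc $ij$ of an acyclic digraph $G=(N,\mathcal A)$, job $i$ must precede job $j$. The cost to be minimized is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$.

Sidney (1975) divided the jobs into blocks by repeatedly removing a set that is closed under predecessors and has the largest ratio of weight to processing time. His decomposition theorem says that *some* schedule which processes the blocks in this order is optimal. The main theorem of Margot, Queyranne and Wang (2003), also due to Chekuri and Motwani (1999), says that *every* such schedule without idle time costs at most twice the optimum. See Pisaruk (2003) for closely related work.

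The standard proof has three parts:

- Sidney's theorem, which separates the optimum into one problem per block;
- a lower bound $w(J)p(J)/2$ for the problem on a single block $J$;
- a pasting argument, which combines the guarantees for the blocks.

Margot et al. obtain the second part from the structure of a linear programming (LP) relaxation. Chekuri and Motwani obtain it by a short calculation, which Goemans and Williamson (2000) explain with two-dimensional Gantt charts. The textbook account of Lawler et al. (2020, results 4.18–4.20) and the submodular generalization of Fokkink, Lidbetter and Végh (2019) both follow this three-part plan.

Two other analyses should be mentioned. Schulz and Verschae (2016) use a relaxation to extend the factor 2 to concave cost functions, for which Sidney's theorem fails. Avoiding that theorem is therefore not new in itself. Jäger and Warode (2023) give an elementary inductive proof of a factor 2 for a different algorithm, whose schedule need not be consistent with a Sidney decomposition.

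In Section 3.1 we replace all three parts by one double count, applied to an optimal schedule that is never rearranged. The closest earlier argument is the exchange computation with which Correa and Schulz (2005) extend Sidney's theorem to LP relaxations. That computation compares a block with the jobs outside it, and so delivers the first part. Our observation is that the two sets being compared need not be disjoint. Comparing a block with all remaining jobs, *including its own*, gives the factor 2 at once. Section 3.2 makes the relation between the two arguments explicit.

The proof of the main theorem is complete at the end of Section 3.1. In Section 4 we also recover the two LP statements that Margot et al. establish on the way to it. One is a lower bound for stiff instances. The other characterizes stiffness by tight inequalities when $G$ has no directed Hamiltonian path. We do not revisit their algorithmic and computational results.

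## 2 Basic notations and definitions

For $X\subseteq N$, write $p(X)=\sum_{j\in X}p_j$ and $w(X)=\sum_{j\in X}w_j$. If $X\ne\emptyset$, let $\rho(X)=w(X)/p(X)$. A set is *nontrivial* if it is neither $\emptyset$ nor $N$.

A set $I\subseteq K$ is *initial in* $K$ if no arc goes from $K\setminus I$ to $I$. For $K=N$ we simply say *initial*. Given an ordered partition $(J_1,\dots,J_k)$ of $N$ into nonempty *blocks*, let $K_h=J_h\cup\dots\cup J_k$. The partition is a *Sidney decomposition* if, for each $h$, the block $J_h$ is initial in $K_h$ and has maximum ratio among such sets, that is,

$$w(I)\le\rho(J_h)\,p(I)\qquad\text{for every } I \text{ initial in } K_h. \tag{1}$$

Ties may be broken in any way. An instance is *stiff* if $\rho(I)<\rho(N)$ for every nontrivial initial set $I$. In that case the single block $N$ is a Sidney decomposition.

A *permutation schedule* processes the jobs in some order, from time 0 and without idle time. It is *feasible* if it respects the arcs, and $z^*$ denotes the minimum cost of a feasible schedule. It is *consistent* with $(J_1,\dots,J_k)$ if it processes all of $J_h$ before any of $J_{h+1}$, for each $h<k$.

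When the jobs are numbered $1,\dots,n$, we write $X_{<j}=\{i\in X:i<j\}$, and likewise $X_{\le j}$, $X_{>j}$ and $X_{\ge j}$. The schedule $1,\dots,n$ has cost

$$\sum_{i\le j}p_iw_j=\sum_{i\in N}p_i\,w(N_{\ge i}). \tag{2}$$

If this schedule is feasible and $X$ is initial in $K$, then $X_{<j}$ and $X_{\le j}$ are also initial in $K$, because every arc goes from a smaller number to a larger one.

## 3 Sidney Decompositions

### 3.1 The Factor of Two

**Theorem 3.1** *Let $(J_1,\dots,J_k)$ be any Sidney decomposition, and let $z$ be the cost of any permutation schedule consistent with it. Then*

$$z\;\le\;\sum_{h=1}^k p(J_h)\,w(K_h)\;\le\;2z^*-\sum_{j\in N}p_jw_j\;\le\;2z^*.$$

**Proof:** In a consistent schedule, a job of $J_h$ and all the jobs after it lie in $K_h$. By (2), this gives the first inequality.

Now number the jobs along an optimal schedule. Fix a block $J=J_h$, and put $K=K_h$ and $\lambda=\rho(J)$. For all jobs $i$ and $j$,

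$$w(K_{<j})\le\lambda\,p(K_{<j})\qquad\text{and}\qquad\lambda\,p(J_{>i})\le w(J_{>i}). \tag{3}$$

The first of these is (1) for $I=K_{<j}$. The second is (1) for $I=J_{\le i}$, subtracted from $w(J)=\lambda p(J)$. Grouping the middle sum below first by $j$ and then by $i$, we get

$$\sum_{j\in J}p_j\,w(K_{<j})\;\le\;\lambda\sum_{\substack{i\in K,\ j\in J\\ i<j}}p_ip_j\;\le\;\sum_{i\in K}p_i\,w(J_{>i}). \tag{4}$$

Add $\sum_{j\in J}p_j\,w(K_{\ge j})$ to both ends, and enlarge $K$ to $N$ on the right:

$$p(J)\,w(K)\;\le\;\sum_{j\in J}p_j\,w(N_{\ge j})+\sum_{i\in N}p_i\,w(J_{>i}).$$

Sum this over the blocks. Since they partition $N$, by (2) the two terms on the right add up to $z^*$ and to $z^*-\sum_jp_jw_j$, respectively. $\square$

The case $k=1$ contains Corollary 4.6 of Margot et al.: for a stiff instance, every feasible schedule without idle time costs at most $2z^*$. Note that the proof does not even need the fact that the ratios $\rho(J_h)$ are nonincreasing.

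### 3.2 Relation to Sidney's Theorem

Theorem 3.1 does not depend on this subsection. For comparison, we show what (4) yields when the two sets are disjoint. The result is the parametric form of Sidney's theorem (Margot et al. 2003, Theorem 3.1). The argument is of the kind used by Correa and Schulz (2005), and we claim no novelty for it. Let $f_\lambda(X)=w(X)-\lambda p(X)$.

**Proposition 3.2** *Let $\lambda\ge0$, and let $J$ maximize $f_\lambda$ among the initial sets. Then some optimal schedule processes $J$ before $N\setminus J$.*

**Proof:** Number the jobs along an optimal schedule, and this time put $K=N\setminus J$. The sets $J\cup K_{<j}=J\cup N_{<j}$ and $J_{\le i}$ are initial. Comparing them with $J$ gives $f_\lambda(K_{<j})\le0\le f_\lambda(J_{>i})$. This is (3), so (4) holds.

Move $J$ to the front, keeping the order within $J$ and within $K$. The new schedule is feasible because $J$ is initial. In (2), the term $p_iw_j$ becomes $p_jw_i$ for each pair $i<j$ with $i\in K$ and $j\in J$, and no other term changes. By (4), the cost does not increase. $\square$

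Thus the whole proof of Theorem 3.1 takes the same single calculation as a short proof of Sidney's theorem, which is only the first part of the standard argument.

## 4 Properties of the LP Relaxation: a lower bound and tight sets

For $X\subseteq N$ and $C\in\mathbb R^N$, let $p*C(X)=\sum_{j\in X}p_jC_j$ and $g(X)=\frac12\big(p(X)^2+\sum_{j\in X}p_j^2\big)$. The relaxation studied by Margot et al. is

$$\min\ wC\quad\text{s.t.}\quad p*C(X)\ge g(X)\ \ (X\subseteq N),\qquad C_j-C_i\ge p_j\ \ (ij\in\mathcal A). \tag{5}$$

The constraints of the first family are the *parallel inequalities* (Queyranne 1993). A set $X$ is *tight* for $C$ if its inequality holds with equality. The LP has an optimal solution: it is feasible since $G$ is acyclic, and bounded since the singletons give $C\ge p$.

Given a feasible $C$, we number the jobs so that $C_1\le\dots\le C_n$. Every arc $ij$ has $C_i<C_j$, so each $N_{\le q}$ is initial. Throughout this section $f=f_{\rho(N)}$. Thus $f(N)=0$, and stiffness means that $f(I)<0$ for all nontrivial initial sets $I$.

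The next two statements are Theorems 4.5 and 4.4 of Margot et al. They deduce the lower bound from the characterization by LP duality, but a summation by parts suffices.

**Theorem 4.1** *For a stiff instance, the optimal value of (5) is at least $w(N)p(N)/2$. There are stiff instances for which this bound is asymptotically attained.*

**Proof:** For any feasible $C$,

$$wC-\rho(N)\;p*C(N)=\sum_{q=1}^{n-1}(C_q-C_{q+1})\,f(N_{\le q})\ge0,$$

since both factors of each term are nonpositive. Hence $wC\ge\rho(N)g(N)\ge w(N)p(N)/2$.

For the second statement we use the example of Margot et al., with the weights rescaled. All $p_j$ equal 1, every other job precedes job $n$, and the only nonzero weight is $w_n=1$. This instance is stiff, and $w(N)p(N)/2=n/2$. Set $C_j=(n+1)/2$ for $j<n$ and $C_n=(n+3)/2$. This point is feasible because $g(X)=|X|(|X|+1)/2$, and its value is $(n+3)/2$. $\square$

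The following proof condenses that of Margot et al. The perturbation and inequality (6) are theirs. One propagation step replaces their case analysis, and neither duality nor the supermodularity of $g$ is needed.

**Theorem 4.2** *Suppose that $G$ has no directed Hamiltonian path. Then some optimal solution of (5) has a nontrivial tight set if and only if the instance is not stiff.*

**Proof:** For a nontrivial initial set $I$ with incidence vector $\mathbf 1_I$, let $d=\mathbf 1_I-\frac{p(I)}{p(N)}\mathbf 1$. Then $wd=f(I)$. The difference $d_j-d_i$ is $-1$ on the arcs $ij$ that leave $I$, and $0$ on all other arcs. Also,

$$p*d(X)=p(X\cap I)-p(X)\,p(I)/p(N).$$

This is zero for $X\in\{\emptyset,N\}$, positive for $X=I$, and nonnegative whenever $X\subseteq I$ or $X\supseteq I$.

*If.* Choose a nontrivial initial $I$ with $f(I)\ge0$, and any optimal $C$. For $\epsilon\ge0$, the point $C-\epsilon d$ costs no more than $C$. It satisfies the arc constraints and the inequalities for $\emptyset$ and $N$, but it violates the inequality for $I$ when $\epsilon$ is large. At the largest feasible $\epsilon$, it is an optimal solution with a nontrivial tight set.

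*Only if.* Let $C$ be optimal, let $I$ be tight, and let $i\in I$ and $j\notin I$. The inequalities for $I\setminus\{i\}$ and $I\cup\{j\}$ have slacks $p_i\,(p(I)-C_i)$ and $p_j\,(C_j-p_j-p(I))$. Hence

$$C_i\le p(I)\le C_j-p_j, \tag{6}$$

and both of these sets are tight if $C_j-C_i=p_j$. By (6), every tight set has the form $N_{\le q}$ with $0\le q\le n$. In particular, the tight sets are initial and nested.

Suppose now that the instance is stiff and that $I=N_{\le q}$ is tight for some $0<q<n$. For small $\epsilon>0$, the point $C+\epsilon d$ is strictly cheaper than $C$. It satisfies all parallel inequalities, because every tight set is nested with $I$. Since $C$ is optimal, some arc $ij$ leaving $I$ must have $C_j-C_i=p_j$. Then $I\setminus\{i\}$ and $I\cup\{j\}$ are tight, which forces $i=q$ and $j=q+1$.

So $(q,q+1)$ is an arc, and $N_{\le q-1}$ and $N_{\le q+1}$ are tight. Repeating this step downward and upward shows that $1,2,\dots,n$ is a directed Hamiltonian path, a contradiction. $\square$

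## 5 References

Chekuri C., Motwani R. 1999. "Precedence Constrained Scheduling to Minimize Sum of Weighted Completion Times on a Single Machine", *Discrete Applied Mathematics* 98, 29–38.

Correa J.R., Schulz A.S. 2005. "Single-Machine Scheduling with Precedence Constraints", *Mathematics of Operations Research* 30, 1005–1021.

Fokkink R., Lidbetter T., Végh L.A. 2019. "On Submodular Search and Machine Scheduling", *Mathematics of Operations Research* 44; arXiv:1607.07598.

Goemans M.X., Williamson D.P. 2000. "Two-Dimensional Gantt Charts and a Scheduling Algorithm of Lawler", *SIAM Journal on Discrete Mathematics* 13, 281–294.

Jäger S., Warode P. 2023. "Simple Approximation Algorithms for Minimizing the Total Weighted Completion Time of Precedence-Constrained Jobs", arXiv:2309.12031.

Lawler E.L., Queyranne M., Schulz A.S., Shmoys D.B. 2020. "Weighted Sum of Completion Times", Chapter 4 in J.K. Lenstra, D.B. Shmoys, eds., *Elements of Scheduling*, arXiv:2001.06005.

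Margot F., Queyranne M., Wang Y. 2003. "Decompositions, Network Flows, and a Precedence Constrained Single-Machine Scheduling Problem", *Operations Research* 51, 981–992. Statement numbers refer to the manuscript revised in January 2003.

Pisaruk N.N. 2003. "A Fully Combinatorial 2-Approximation Algorithm for Precedence-Constrained Scheduling a Single Machine to Minimize Average Weighted Completion Time", *Discrete Applied Mathematics* 131, 655–663.

Queyranne M. 1993. "Structure of a Simple Scheduling Polyhedron", *Mathematical Programming* 58, 263–285.

Schulz A.S., Verschae J. 2016. "Min-Sum Scheduling Under Precedence Constraints", *24th Annual European Symposium on Algorithms*, LIPIcs 57, 74:1–74:13.

Sidney J.B. 1975. "Decomposition Algorithms for Single-Machine Sequencing with Precedence Relations and Deferral Costs", *Operations Research* 23, 283–298.
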